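# An Unknown Marginal Costs 1/σ Parameters: Optimal Uncertainty Quantification in the Low Rank Gaussian Copula

Claude

*Autonomous unpublished manuscript*

## Abstract

The low rank Gaussian copula attaches a predictive distribution to every missing entry of a table with real-valued, ordinal or Boolean columns. The guarantees that came with the model assume that its parameters are known. We determine how well the predictive distributions can be learned. For an $n\times p$ matrix with latent rank $k$, noise level $\sigma$ and sampling rate $\rho$, the minimax squared Kolmogorov error is
$$\frac{k(n+p)+p/\sigma}{\rho np},$$
up to logarithmic factors and capped at one. No incoherence, eigengap or smoothness is assumed. Thus each unknown marginal costs $1/\sigma$ parameters. The usual practice of estimating marginals by empirical distribution functions needs $1/\sigma^2$ observations per column, and below that size its 95% intervals have coverage tending to zero. For real-valued data we give a convex program that uses only ranks and does not need $\sigma$. It attains the minimax rate when $k$ is bounded and $n=O(p)$. In that regime and without noise, it recovers the percentile of a missing entry with the optimal error $1/N$ from $N$ observations per column, rather than $1/\sqrt N$.

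## 1 Introduction

An imputed value is much more useful when it comes with a trustworthy description of its error. Zhao and Udell [1] proposed the low rank Gaussian copula (LRGC) for this purpose. In their model, each column of the data is an unknown monotone function of the corresponding column of a low rank matrix plus Gaussian noise. Given the parameters, every missing entry has a predictive distribution, from which one reads off intervals and probabilities of correct prediction.

Their theorems take the loadings, the noise level and the marginals as known. They leave the estimation error, and the error analysis for ordinal data, to future work. Their intervals cover less often than those of a correctly specified Gaussian model, which they attribute to estimating the marginals. This raises a basic question: how many observations does calibrated matrix completion need when the marginals are unknown?

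The question is most delicate when the noise level $\sigma$ is small, which is when imputation is most useful. A predictive distribution then has latent width about $\sigma$. With $N$ observations per column, the empirical distribution function locates a value only to within $N^{-1/2}$. This suggests that calibration needs $N\gg\sigma^{-2}$. We show that $N\gg\sigma^{-1}$ is the true requirement, up to logarithmic factors.

**Our contribution.**

1. We find the minimax rate for the predictive distributions, up to logarithmic factors, for all dimensions, ranks and noise levels $\sigma\le 1/2$. The marginals are arbitrary, so ordinal, Boolean and mixed data are included (Theorem 1).
2. For real-valued data we give a polynomial time estimator with no condition on the loadings. When $n=O(p)$, it is optimal up to logarithms and a factor $k$ (Theorem 2).
3. The same estimator imputes noiseless data with percentile error of order $k/N$ when $n=O(p)$. No method can beat order $1/N$ (Theorems 2 and 3).
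4. We prove that plugging in empirical marginals fails when $N\ll\sigma^{-2}$, even if the loadings and the noise level are known (Theorem 4).

**Related work.** Entrywise inference for matrix completion is well developed when the link is known and the matrix is incoherent with enough signal. See Chen, Fan, Ma and Yan [2] for the identity link and Huang and Gu [3] for exponential families. Conformal methods [4] need no model, but they control coverage only on average over the missing entries.

Ganti, Balzano and Willett [5] study one unknown Lipschitz link with noise added after the link. Their mean squared error bound contains a term $\sqrt{k/\min(n,p)}$. Hoff and Basu [6] obtain asymptotic conditional coverage from ranks in regression, with observed covariates and a fixed noise level. For a fixed copula, joint estimation is known to improve on empirical marginals [7]. Here the improvement is in the rate.

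Our convex program descends from the nonmetric factor analysis of Kruskal and Shepard [8], which fits monotone column transformations and a low rank matrix by least squares. Gunasekar, Koyejo and Ghosh [9] combine order constraints with a nuclear norm. We add a multiscale constraint on the transformations, and we center the nuclear norm ball at a spectral estimate of the kind studied in [10]. Our use of likelihood and Hellinger distance for quantized entries follows [11, 12].

## 2 Notation and background

**Notation.** We write $\Phi$ and $\phi$ for the standard normal distribution function and density. The operator and nuclear norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$. The map $P_\Omega$ sets entries outside $\Omega$ to zero. The letters $c,C$ denote positive absolute constants, and $\ell=2+\log(np)$.

**Low rank Gaussian copula.** Let $n\ge2$, $1\le k<p$ and $0\le\sigma\le1/2$. Let $W\in\mathbb R^{p\times k}$ have rows with $\|w_j\|_2^2=1-\sigma^2$. Let $T\in\mathbb R^{n\times k}$ and $E\in\mathbb R^{n\times p}$ have independent standard normal entries. The model of [1] is
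$$M=TW^\top,\qquad Z=M+\sigma E,\qquad X_{ij}=g_j(Z_{ij}),$$
where each $g_j$ is nondecreasing and, without loss of generality, left continuous. Each entry belongs to the observed set $\Omega$ independently with probability $\rho\le1/2$, independently of $Z$. Put
$$N=n\rho,\qquad m=p\rho,\qquad d=\min(N,m).$$

Let $G_j$ be the marginal distribution function of column $j$, and let $h_j=\Phi^{-1}\circ G_j$. Then $g_j(z)\le x$ exactly when $z\le h_j(x)$. For $\sigma>0$, the distribution function of a missing entry given $M$ and the observations is therefore
$$F_{ij}(x)=\Phi\big((h_j(x)-M_{ij})/\sigma\big).$$

**Measuring error.** A predictor outputs nondecreasing functions $\hat F_{ij}:\mathbb R\to[0,1]$, or values $\hat X_{ij}$.

**Definition 1.** The calibration risk and the percentile error are
$$\mathcal R=\frac1{np}\,\mathbb E\sum_{(i,j)\notin\Omega}\|\hat F_{ij}-F_{ij}\|_\infty^2,\qquad 
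\mathrm{PE}=\frac1{np}\,\mathbb E\sum_{(i,j)\notin\Omega}|G_j(\hat X_{ij})-G_j(X_{ij})|.$$

The predicted probability of any interval or ordinal level is within $2\|\hat F_{ij}-F_{ij}\|_\infty$ of its true conditional probability. So $\mathcal R$ controls conditional coverage at all levels at once.

The oracle in [1] knows $W,\sigma,g$ but not $T$. Its prediction is the conditional expectation of $F_{ij}$ given the observations. By Jensen's inequality, our upper bounds also hold with that oracle as the target.

## 3 Optimal uncertainty quantification

We give the minimax rate in Section 3.1, an efficient algorithm in Section 3.2, and two impossibility results in Section 3.3. Proofs are in the appendix.

### 3.1 The minimax rate

**Theorem 1 (Minimax calibration risk).** Let $0<\sigma\le1/2$ and
$$\varepsilon=\frac{k(n+p)+p/\sigma}{\rho np}=\frac km+\frac kN+\frac1{N\sigma}.$$
Then
$$c\min(1,\varepsilon)\ \le\ \inf_{\hat F}\ \sup_{W,\,g_1,\dots,g_p}\mathcal R\ \le\ \ell^C\varepsilon .$$
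The lower bound $c\min\{1,1/(N\sigma)\}$ holds for every fixed $W$, even if $M$ is revealed and the marginals are smooth and strictly increasing.

The first two terms count the parameters of the low rank matrix. The third has the following explanation. Cut the latent axis into about $1/\sigma$ windows of width $\sigma$. The position of each window can be treated as one more parameter of a probit model. Inside a window, the ranks of its roughly $N\sigma$ observations already give relative positions to within $\sigma/\sqrt{N\sigma}$. Both steps contribute $1/(N\sigma)$ to the risk.

The estimator behind Theorem 1 uses $\sigma$ and an exhaustive search. We next remove both for real-valued data.

### 3.2 Fitting the marginals and the factors together

Define
$$\kappa(z)=\frac1{1+N\Phi(-|z|)},\qquad \omega(z,z')=\sqrt{\bar\kappa\,(\bar\kappa+|z-z'|)},\quad \bar\kappa=\max\{\kappa(z),\kappa(z')\}.$$
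Up to logarithms, $\kappa(z)$ is the spacing of a normal sample of size $N$ near $z$. We consider functions $a$ that satisfy
$$|a(z)|\le K\sqrt{\kappa(z)},\qquad |a(z)-a(z')|\le K\,\omega(z,z'). \tag{1}$$
These inequalities describe how normal order statistics deviate from their nominal positions.

For a column with $q$ observations, the normal scores are $s_r=\Phi^{-1}(r/(q+1))$, $1\le r\le q$. Let $L=\ell^{C_1}$ for a sufficiently large absolute constant $C_1$.

**Definition 2 (Plausible scores).** The polytope $\mathcal C_q$ consists of the vectors $\zeta\in\mathbb R^q$ such that

- (a) the function $s_r\mapsto\zeta_r-s_r$ satisfies (1) with $K=L$;
- (b) $\zeta_{r'}-\zeta_r\ge (r'-r-L)_+/(LN)$ for $r<r'$;
- (c) $\langle\zeta-s,s\rangle=0$.

**Algorithm 1.** *Input:* the observed entries, $k$ and $\rho$.

1. Replace each observed entry by its normal score within its column, and each missing entry by zero. Call the result $S$. Let $M_0$ be the rank $k$ truncated SVD of $S/\rho$.
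2. Minimize $\sum_{(i,j)\in\Omega}(\zeta_{ij}-M'_{ij})^2$ over $(\zeta,M')$ subject to two constraints. Each column of $\zeta$, listed in the order of the observed values, lies in $\mathcal C_q$ for its own size $q$. Also $\|M'-M_0\|_*\le Lk\sqrt{np/d}$. Call the solution $(\hat\zeta,\hat M)$, and let $\hat\sigma$ be its root mean squared residual.
3. Let $\hat h_j(x)$ be the fitted score of the largest observation in column $j$ that is at most $x$. If there is none, use the smallest observation.

*Output:* $\hat F_{ij}(x)=\Phi((\hat h_j(x)-\hat M_{ij})/\hat\sigma)$, and the observed value $\hat X_{ij}$ in column $j$ whose fitted score is nearest to $\hat M_{ij}$.

The output is arbitrary whenever a step is undefined. Step 2 minimizes a convex quadratic over a bounded polytope and a nuclear norm ball. We need only a feasible point within $1/(np)$ of the optimal value. This can be found in polynomial time, for example by the Frank–Wolfe method.

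**Theorem 2 (Efficient calibration and imputation).** Suppose every $g_j$ is strictly increasing. For every $W$, Algorithm 1 satisfies
$$\mathcal R\le \ell^C\frac{k}{d\,\sigma}\quad(0<\sigma\le1/2),\qquad \mathrm{PE}\le\ell^C\Big(\sigma+\frac kd\Big)\quad(0\le\sigma\le1/2).$$

If $n=O(p)$, then $d$ has the order of $N$. The first bound then matches Theorem 1 up to logarithms and a factor $k$.

The proof does not try to recover $M$ or $h_j$ separately. For instance, when $k=1$ and $\sigma=0$, a common monotone distortion of all columns can be absorbed into the factor. Instead we control the difference $\hat h_j-\hat M_{ij}$, which is all that prediction uses.

### 3.3 Limits of imputation and of empirical marginals

**Theorem 3 (Imputation lower bound).** Let $N\ge1$. For every $W$, every $0\le\sigma\le1/2$ and every predictor, there are smooth strictly increasing marginals for which $\mathrm{PE}\ge c(\sigma+1/N)$.

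So for bounded $k$ and $n=O(p)$, Algorithm 1 is optimal up to logarithms at every noise level in this range. Without noise, it places a typical missing entry within a polylogarithmic number of positions of its place among the observed entries of its column.

**Theorem 4 (Empirical marginals are too noisy).** Let $N\ge1$ and let $g_j$ be strictly increasing. Let $\hat G_j$ be the empirical distribution function of the observed entries in column $j$. Let $\alpha$ be any function of $Z$ and of the sampling pattern outside column $j$. For every $\lambda\ge0$,
$$\Pr\big(|\hat G_j(X_{ij})-\alpha|\le\lambda\ \big|\ (i,j)\notin\Omega\big)\le C\big(\lambda\sqrt N+N^{-1/2}\big).$$

To apply this, give the method of [1] the true $W$ and $\sigma$. Its 95% interval runs between the empirical quantiles at levels $\Phi(\mu\pm1.96\,\nu)$. Here $\mu$ and $\nu$ are the conditional mean and standard deviation computed from the other columns. For $k=1$ we have $\nu\le\sqrt2\,\sigma$ as soon as the row has an observed entry.

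Take $\alpha=\Phi(\mu)$ and $\lambda=\sqrt2\,\sigma$. If $N,m\to\infty$ and $\sigma\sqrt N\to0$, the coverage tends to zero. The point imputation is also typically off by at least order $\sqrt N$ positions.

For a concrete comparison, take $k=1$, $n=p$, $\rho=1/2$ and $\sigma=N^{-3/4}$. The plug-in intervals have coverage tending to zero, while Algorithm 1 has $\mathcal R\le\ell^CN^{-1/4}\to0$.

## 4 Conclusion

In the LRGC, an unknown marginal is as costly as $1/\sigma$ extra parameters. Reaching this rate requires letting the low rank structure correct the marginals.

Several gaps remain. Our polynomial time result covers only real-valued columns. It can lose a factor $k$, and a further factor $n/p$ on tall matrices. Unlike the method of [1], it does not run in linear time. We assume that entries are missing completely at random. We have not optimized the logarithmic factors or run experiments.

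## Broader impact

Theorem 4 identifies a regime in which narrow imputation intervals are almost always wrong. Users of highly predictable data should therefore check coverage on held-out entries. Our own guarantees also depend on the model being correct.

## References

[1] Y. Zhao and M. Udell. Matrix completion with quantified uncertainty through low rank Gaussian copula. NeurIPS, 2020. arXiv:2006.10829.

[2] Y. Chen, J. Fan, C. Ma and Y. Yan. Inference and uncertainty quantification for noisy matrix completion. PNAS, 2019.

[3] C. Huang and Y. Gu. From good starts to optimal inference: generalized latent factor models with missing data. arXiv:2609.11740, 2026.

[4] Y. Gui, R. F. Barber and C. Ma. Conformalized matrix completion. NeurIPS, 2023.

[5] R. Ganti, L. Balzano and R. Willett. Matrix completion under monotonic single index models. NeurIPS, 2015.

[6] P. Hoff and S. Basu. Extended rank regression for all ordinal data. arXiv:2607.25006, 2026.

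[7] X. Chen, Y. Fan and V. Tsyrennikov. Efficient estimation of semiparametric multivariate copula models. JASA, 2006.

[8] J. B. Kruskal and R. N. Shepard. A nonmetric variety of linear factor analysis. Psychometrika, 1974.

[9] S. Gunasekar, O. Koyejo and J. Ghosh. Preference completion from partial rankings. NeurIPS, 2016.

[10] R. Keshavan, A. Montanari and S. Oh. Matrix completion from noisy entries. JMLR, 2010.

[11] W. H. Wong and X. Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. Annals of Statistics, 1995.

[12] M. Davenport, Y. Plan, E. van den Berg and M. Wootters. 1-bit matrix completion. Information and Inference, 2014.

[13] J. Tropp. User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics, 2012.

[14] M. Ledoux and M. Talagrand. Probability in Banach Spaces. Springer, 1991.

[15] A. Tsybakov. Introduction to Nonparametric Estimation. Springer, 2009.

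## Appendix A: Proofs

**Setup.** Write $A\lesssim B$ for $A\le\ell^CB$, and $A\approx B$ when this holds in both directions. Since $\ell\ge2$, this notation absorbs constants. In the upper bounds we may assume $d\ge\ell^{C_0}$ for a large absolute $C_0$, because they are trivial otherwise.

Call an event *likely* if it fails with probability $O((np)^{-3})$. We intersect $O(n+p)$ likely events. The losses are at most one, so their failure contributes only $O((np)^{-2})$ to the risk.

Put $Y=7\sqrt\ell$, so that $\Phi(1-Y)\le(np)^{-18}$. Let $\mathcal A_K$ be the class of functions on $[-Y,Y]$ that satisfy (1). We use the Mills ratio bounds
$$c(1+|z|)\Phi(-|z|)\le\phi(z)\le C(1+|z|)\Phi(-|z|).$$
They show that on $[-Y,Y]$, each of $\phi(z)$, $\Phi(-|z|)$ and $\kappa(z)$ changes by at most a constant factor when $z$ moves by at most $1/Y$.

We also use a consequence of the matrix Bernstein inequality [13]. Suppose an $n\times p$ matrix has independent centered entries bounded by $b$, with variances at most $b^2\pi$. Then its operator norm is $\lesssim b(\sqrt{\pi(n+p)}+1)$, both in expectation and on a likely event.

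### A.1 Three lemmas

**Lemma 1 (Normal scores).** Let $z_1,\dots,z_q$ be independent standard normals, with $N/4\le q\le2N$. Put
$$r(z)=\max\{1,\#\{i:z_i\le z\}\},\qquad s(z)=\Phi^{-1}\big(r(z)/(q+1)\big).$$
The following hold on a likely event.

(i) For all $z,z'\in[-\infty,\infty]$,
$$1+|r(z)-r(z')|\approx1+N|\Phi(z)-\Phi(z')|.$$
In particular, $1+N\Phi(\pm s(z))\approx1+N\Phi(\pm z)$ and $\kappa(s(z))\approx\kappa(z)$.

(ii) The function $s(z)-z$ belongs to $\mathcal A_K$ for some deterministic $K\lesssim1$.

(iii) For $z,z'\in[-Y,Y]$, we have $\omega(s(z),s(z'))\approx\omega(z,z')$.

*Proof.* Put $u=\Phi(z)$, $v=\min(u,1-u)$ and $D=r(z)/(q+1)-u$. Use primes for the same quantities at $z'$. Apply Bernstein's inequality to the counts of $\Phi(z_i)$ in all intervals with endpoints in $q^{-1}\mathbb Z$, and sandwich any other interval between two of these. On a likely event, for all $z,z'$,
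$$|D-D'|\le C\Big(\sqrt{\ell|u-u'|/N}+\ell/N\Big),\qquad |D|\le C\Big(\sqrt{\ell v/N}+\ell/N\Big). \tag{2}$$
The first inequality and $\sqrt{xy}\le(x+y)/2$ give (i). Its special cases follow by taking $z'=\pm\infty$.

For (ii), note that $|s(z)-z|\le2Y$. So each inequality in (1) is trivial unless the values of $\kappa$ in it are below $\ell^{-C}$, for a large $C$. In the remaining case, $|D|\le v/2$ and $\kappa(z)\approx1/(Nv)$, and likewise at $z'$.

The function $\Psi=\Phi^{-1}$ satisfies $|\Psi'(u)|\le C/v$ and $|\Psi''(u)|\le C/v^2$. Hence
$$|s(z)-z|\le C|D|/v\lesssim\sqrt{\kappa(z)}.$$
This also gives the increment bound when $|z-z'|>1/Y$.

When $|z-z'|\le1/Y$, the numbers $v$ and $v'$ are comparable, and $|u-u'|\lesssim v|z-z'|$. Write $s(z)-z=\int_0^1\Psi'(u+tD)D\,dt$ and subtract the same expression at $z'$. The difference has absolute value at most
$$C\frac{|D-D'|}{v}+C\frac{|D'|}{v}\cdot\frac{|u-u'|+|D-D'|}{v}.$$
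By (2), $|D-D'|/v\lesssim\omega(z,z')$ and $|D'|/v\lesssim\sqrt{\bar\kappa}$. So the display is $\lesssim\omega(z,z')$.

For (iii), part (ii) gives
$$\big||s(z)-s(z')|-|z-z'|\big|\le K\omega(z,z')\le\tfrac12|z-z'|+\tfrac12(1+K^2)\bar\kappa .$$
Thus $\bar\kappa+|s(z)-s(z')|\approx\bar\kappa+|z-z'|$. Combine this with (i). ∎

**Lemma 2 (Width of the class).** Let the variables $z_i,R_i,\eta_i$, $i\le n$, be mutually independent. Suppose $z_i$ is standard normal, $R_i$ is Bernoulli$(\rho)$, and $\eta_i$ is centered with variance at most one. Then
$$\mathbb E\sup_{a\in\mathcal A_K}\Big|\sum_{i:\,|z_i|\le Y}R_i\eta_i\,a(z_i)\Big|\lesssim K .$$

*Proof.* We use dyadic chaining. Bisect $[-Y,Y]$ repeatedly. Keep the levels from the first one with interval length $|I|\le1/Y$ to the first one with $|I|\le1/(1+N)$. There are $O(\ell)$ such levels.

Let $z_I$ be the midpoint of $I$, and put $\kappa_I=\kappa(z_I)$ and $\beta_I=\sqrt{\kappa_I|I|}+\kappa_I$. Telescoping along midpoints gives
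$$a=\sum_I\alpha_I1_I+a_{\rm rem}.$$
Here $\alpha_I=a(z_I)$ at the top level, and otherwise $\alpha_I$ is the increment of $a$ from the parent's midpoint. By (1), $|\alpha_I|\lesssim K\beta_I$. On a bottom interval $I$ we have $|I|\le\kappa_I$, so $|a_{\rm rem}|\lesssim K\kappa_I$ there.

The expected number of $i$ with $R_i=1$ and $z_i\in I$ is $\mu_I\lesssim|I|/\kappa_I$. Moreover,
$$\mathbb E\Big|\sum_{z_i\in I}R_i\eta_i\Big|\le\min(\sqrt{\mu_I},\mu_I),\qquad \mathbb E\sum_{z_i\in I}R_i|\eta_i|\le\mu_I .$$
Both $\beta_I\min(\sqrt{\mu_I},\mu_I)$ and $\kappa_I\mu_I$ are $\lesssim|I|$. The lengths at each level sum to $2Y$, which proves the claim. ∎

**Lemma 3 (From latent error to probability).** Let $\sigma>0$. For each entry there is a function $\Lambda_{ij}$ of $M_{ij}$, with $\mathbb E\Lambda_{ij}\lesssim1$, such that the following hold for all $z$, where $y=(z-M_{ij})/\sigma$.

(i) $\Phi(\pm y)\le\Lambda_{ij}\,(\Phi(\pm z)+1/N)$.

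(ii) If $|\eta|\le1/Y$ and $\eta^2\lesssim\kappa(z)/\sigma$, then
$$|\Phi(y+\eta)-\Phi(y)|^2\lesssim\frac{\Lambda_{ij}}{N\sigma}+(np)^{-5}.$$

*Proof.* Let $t_l=\Phi^{-1}(2^{-l})$ for $0\le l\le\lceil\log_2N\rceil$, and set
$$\Lambda_{ij}=2\sum_l2^l\big[\Pr(Z_{ij}\le t_l\mid M_{ij})+\Pr(Z_{ij}\ge-t_l\mid M_{ij})\big].$$
Each term of the sum has mean $2$, so $\mathbb E\Lambda_{ij}\lesssim1$. Since $\Phi(y)=\Pr(Z_{ij}\le z\mid M_{ij})$, rounding $z$ up to the next $t_l$ gives (i) with the plus sign. The other sign is symmetric.

In (ii), the case $|y|>Y$ is covered by the term $(np)^{-5}$. Otherwise $|\Phi(y+\eta)-\Phi(y)|\lesssim|\eta|\Phi(-|y|)$. By (i),
$$\Phi(-|y|)^2\le\Phi(-|y|)\le\frac{\Lambda_{ij}}{N\kappa(z)}.$$
Multiplying by $\eta^2$ finishes the proof. ∎

### A.2 Proof of Theorem 1: upper bound

We may assume $N\sigma\ge1$. Split the rows into two nearly equal halves. We use the first half to build scores and predict in the second half. The same procedure is then run with the halves exchanged.

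**Thresholds.** Apply Lemma 1 to the observed latent values of column $j$ in the first half. The score $s_j(x):=s(h_j(x))$ is computable from the data, because $Z_{ij}\le h_j(x)$ exactly when $X_{ij}\le x$.

Call $x$ *central* if $\kappa(s_j(x))\le\sigma\ell^{-C_2}$, where $C_2$ is a large absolute constant. For central $x$, Lemma 1(i) gives $\kappa(h_j(x))<1/2$, and hence $|h_j(x)|<Y$.

Partition $[-Y,Y]$ into intervals of length at most $\sigma/Y$. Group the central $x$ according to the interval that contains $s_j(x)$. Choose a representative $x_{jb}$ from each nonempty group. This takes at most $3Y^2/\sigma$ thresholds per column.

**Fitting at the thresholds.** Condition on the first half and on $T$. For each observed entry in the second half, record only which of its column's thresholds it exceeds. The records, including the symbol "missing", are independent. They follow an ordinal probit model with means $M_{ij}$, scale $\sigma$ and cut points $c_{jb}=h_j(x_{jb})$.

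Maximize the likelihood over means $T'W'^\top$ and nondecreasing cut points. Restrict all entries of $T'$ and $W'$, and all cut points, to a grid of mesh $(np)^{-20}$ in $[-Y,Y]$. The logarithm of the number of candidates is $\lesssim k(n+p)+p/\sigma$.

On the likely event that all entries of $T$ lie in $[-Y,Y]$, round the true parameters to a candidate $\vartheta_0$. Since $1/\sigma\le n$, this changes the joint law of the records by $O((np)^{-5})$ in total variation. It changes each threshold probability by at most the same amount.

For a candidate $\vartheta$, let $H_{ij}^2$ be one minus the Hellinger affinity between its law for the bin of entry $(i,j)$ and that of $\vartheta_0$. Apply Markov's inequality to the square root of the likelihood ratio. Under $\vartheta_0$, the probability that $\vartheta$ has at least as large a likelihood is at most
$$\prod_{i,j}(1-\rho H_{ij}^2)\le\exp\Big(-\rho\sum_{i,j}H_{ij}^2\Big).$$
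By a union bound, the maximizer $(\hat M,\hat c)$ satisfies $\rho\sum H_{ij}^2\lesssim k(n+p)+p/\sigma$ on a likely event.

Put $\hat y_b=(\hat c_{jb}-\hat M_{ij})/\sigma$ and $y_b=(c_{jb}-M_{ij})/\sigma$. Total variation is at most $\sqrt2H_{ij}$, so
$$\frac1{np}\sum_{i,j}Q_{ij}^2\lesssim\varepsilon,\qquad Q_{ij}:=\max_b|\Phi(\hat y_b)-\Phi(y_b)|. \tag{3}$$

**Predicting between thresholds.** For central $x$ in group $b$, put
$$\xi=\frac{s_j(x)-s_j(x_{jb})}{\sigma},\qquad \hat F_{ij}(x)=\Phi(\hat y_b+\xi).$$
Then $|\xi|\le1/Y$. Let $z=h_j(x)$ and $y=(z-M_{ij})/\sigma$. We have $y_b+\xi=y+\eta$, where $\sigma\eta$ is the increment of the function $s(t)-t$ from $c_{jb}$ to $z$.

The values of $\kappa$ at $s_j(x)$ and $s_j(x_{jb})$ are comparable and at most $\sigma$. So Lemma 1 gives
$$\sigma|\eta|\lesssim\omega(s_j(x),s_j(x_{jb}))\lesssim\sqrt{\sigma\kappa(z)}.$$
The implicit exponents do not depend on $C_2$. Taking $C_2$ large therefore ensures $|\eta|\le1/Y$, and Lemma 3(ii) applies.

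Also $\phi(t+\xi)\le e\,\phi(t)$ for $|t|\le Y$. Integrating between $y_b$ and $\hat y_b$ gives
$$|\Phi(\hat y_b+\xi)-\Phi(y_b+\xi)|\le eQ_{ij}+2\Phi(1-Y).$$
Together these yield
$$|\hat F_{ij}(x)-F_{ij}(x)|^2\lesssim Q_{ij}^2+\frac{\Lambda_{ij}}{N\sigma}+(np)^{-5}. \tag{4}$$

For noncentral $x$, predict $0$ if $s_j(x)<0$ and $1$ otherwise. In the first case, Lemma 1(i) gives $1+N\Phi(h_j(x))\lesssim1/\sigma$. Lemma 3(i) then gives $F_{ij}(x)^2\le F_{ij}(x)\lesssim\Lambda_{ij}/(N\sigma)$. The second case is symmetric. So (4) holds for every $x$.

Finally, replace $\hat F_{ij}$ by its running maximum. This cannot increase its uniform distance to the nondecreasing function $F_{ij}$. Average (4), and use (3) and $\mathbb E\Lambda_{ij}\lesssim1$. ∎

### A.3 Proof of Theorem 1: lower bound

We use a form of Assouad's method [15]. Fix a prior and reveal some side information. Let $F'_{ij}$ be a conditionally independent copy of $F_{ij}$, given the data and that information. By the triangle inequality, the Bayes risk at a missing entry is at least $\frac14\mathbb E\|F_{ij}-F'_{ij}\|_\infty^2$.

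We need two standard facts. First, normal laws with variance $\sigma^2$ and means $\mu,\mu'$ have Kolmogorov distance at least $c\min(1,|\mu-\mu'|/\sigma)$. Second, suppose that flipping one of several independent uniform bits changes the law of the available information by at most $1/2$ in total variation. Then that bit differs from its posterior copy with probability at least $1/4$.

**The term $k/m$.** Take every $g_j$ to be the identity. Divide the columns into $k$ groups of size at most $2p/k$. In group $l$, let $w_j$ be $\sqrt{1-\sigma^2}$ times the $l$th basis vector.

Suppose row $i$ has $q$ observed entries in the group of a missing entry $(i,j)$. Given the data, $M_{ij}$ is Gaussian with variance
$$\big((1-\sigma^2)^{-1}+q\sigma^{-2}\big)^{-1}\ge\frac{\sigma^2}{1+q}.$$
So the risk is at least $c\,\mathbb E(1+q)^{-1}$. By Jensen's inequality, this is at least $c/(1+2m/k)$.

**The term $k/N$.** For $k=1$, this term is dominated by $1/(N\sigma)$. For $k\ge2$, take identity marginals and
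$$w_j=(w_0,\eta\theta_j),\qquad \eta=\frac{\sigma}{2\sqrt{\max(N,k)}}.$$
Here the $\theta_j$ are independent and uniform on $\{\pm1\}^{k-1}$, and the constant $w_0$ gives $w_j$ the required norm. Reveal $T$.

Flipping one bit gives Kullback–Leibler divergence at most $2N\eta^2/\sigma^2\le1/2$. By Pinsker's inequality, the total variation is at most $1/2$.

At a missing entry $(i,j)$, the pair $(\theta_j,\theta_j')$ is independent of row $i$ of $T$. Given this pair, $M_{ij}-M'_{ij}$ is a centered normal with variance $\eta^2\|\theta_j-\theta_j'\|_2^2\le\sigma^2$. So the risk is at least $c(k-1)\eta^2/\sigma^2\ge c\min(1,k/N)$.

**The term $1/(N\sigma)$.** Fix any $W$ and reveal $T$. Fix a smooth function $\psi:\mathbb R\to[0,1]$ supported in $(0,1)$, with $\psi(1/2)=1$. With independent uniform bits $\theta_{jb}\in\{0,1\}$, set
$$h_j(x)=x+\eta\sigma\sum_{b=0}^{\lfloor1/\sigma\rfloor-1}\theta_{jb}\,\psi(x/\sigma-b),\qquad \eta=\frac{c_0}{\sqrt{\max(1,N\sigma)}}.$$
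For small $c_0$ we have $1/2\le h_j'\le2$. Let $g_j=h_j^{-1}$.

The conditional density of $X_{ij}$ is $h_j'(x)\,\phi((h_j(x)-M_{ij})/\sigma)/\sigma$. Flipping bit $b$ changes it only on $J_b=[b\sigma,(b+1)\sigma]$. Differentiating its square root in $\theta_{jb}\in[0,1]$ bounds the squared Hellinger distance by
$$C\eta^2\int_{J_b}\sigma^{-1}e^{-(x-M_{ij})^2/(8\sigma^2)}\,dx .$$
The density of $M_{ij}$ is at most one, so this has mean at most $C\eta^2\sigma$. Over the whole column, the squared Hellinger distance is at most $C\eta^2N\sigma\le Cc_0^2$. For small $c_0$, the total variation is at most $1/2$.

At a missing entry, $M_{ij}$ is independent of $(\theta_j,\theta_j')$. It lies in $\bigcup_bJ_b$ with probability at least $c$. If $M_{ij}\in J_b$ and $\theta_{jb}\ne\theta'_{jb}$, then $F_{ij}$ and $F'_{ij}$ differ by at least $c\eta$ at the midpoint of $J_b$. So the risk is at least $c\eta^2$.

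Each entry is missing with probability at least $1/2$. The largest of the three bounds is therefore at least $c\min(1,\varepsilon)$. ∎

### A.4 Proof of Theorem 2

Let $\mathcal E$ be the event that all of the following hold:

- every column has between $N/2$ and $2N$ observations, and every row has at most $2m$;
- all entries of $Z$ and $E$ lie in $[-Y,Y]$;
- Lemma 1 holds for the observed latent values of every column;
- $\|E\|_{\rm op}\lesssim\sqrt{n+p}$ and $\|P_\Omega E\|_{\rm op}+\|P_\Omega Z-\rho Z\|_{\rm op}\lesssim\sqrt{N+m}$.

The last item follows from matrix Bernstein, applied to $E$ truncated at $\pm Y$, and conditionally on $Z$ for the final term. So $\mathcal E$ is an intersection of $O(n+p)$ likely events. We work on $\mathcal E$.

**Step 1: a rescaling of the truth is feasible.** Fix a column. Let $z$ be its sorted vector of observed latent values and $s$ its vector of normal scores. By Lemma 1,
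$$\|z-s\|_2^2\lesssim\sum_r\kappa(s_r)\lesssim1,\qquad\text{while}\qquad \|s\|_2^2\ge cN. \tag{5}$$
Hence $\gamma_j=\|s\|_2^2/\langle z,s\rangle$ satisfies $|\gamma_j-1|\lesssim N^{-1/2}$. In particular, $|\gamma_j-1|\le1/2$.

The vector $\gamma_jz$ satisfies Definition 2(c). The function $t\mapsto(\gamma_j-1)t$ lies in $\mathcal A_K$ with $K\lesssim1$, because $\kappa\ge1/(1+N)$. So Lemma 1 gives (a) when $C_1$ is large enough. Lemma 1(i), together with $z_{r'}-z_r\ge\Phi(z_{r'})-\Phi(z_r)$, gives (b).

Next, suppose a matrix $A$ has at most $2m$ nonzero entries per row. Cauchy–Schwarz within each row gives $\|A\|_{\rm op}^2\le2m\max_j\|A_{\cdot j}\|_2^2$. With (5), this yields $\|S-P_\Omega Z\|_{\rm op}\lesssim\sqrt m$. Consequently,
$$\|S/\rho-M\|_{\rm op}\lesssim\frac{\sqrt{N+m}}{\rho}+\sqrt{n+p}\lesssim\sqrt{np/d}.$$
Truncating the SVD at rank $k$ at most doubles this error. Also $M_0-M$ has rank at most $2k$. Therefore $\|M_0-M\|_*\lesssim k\sqrt{np/d}$.

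Let $\Gamma=\operatorname{diag}(\gamma_j)$. The matrix $M\Gamma-M$ has rank at most $k$ and entries $\lesssim N^{-1/2}$, so its nuclear norm is $\lesssim\sqrt{knp/N}$. No implicit exponent so far depends on $C_1$. Thus $(Z\Gamma,M\Gamma)$ is feasible for a large absolute $C_1$, which we now fix.

**Step 2: error on the observed entries.** Let $r_j$ be the rank function of Lemma 1 for column $j$, and index the fitted scores of that column by rank. Define
$$a_j(t)=\hat\zeta_{r_j(t),j}-t,\qquad \Delta=\hat M-M,\qquad \delta_{ij}=a_j(Z_{ij})-\Delta_{ij}.$$
For every entry, observed or missing,
$$\hat h_j(X_{ij})-\hat M_{ij}=\sigma E_{ij}+\delta_{ij}. \tag{6}$$
Write $a_j(t)=[\hat\zeta_{r_j(t),j}-s(t)]+[s(t)-t]$. By Definition 2(a), Lemma 1 and Step 1, there is a deterministic $K\lesssim1$ with
$$a_j\in\mathcal A_K,\qquad \|\Delta\|_*\le Kk\sqrt{np/d}. \tag{7}$$

Put $a_j^\circ(t)=a_j(t)-(\gamma_j-1)t$ and $\Delta^\circ=\hat M-M\Gamma$. These also satisfy (7), after enlarging $K$. Put
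$$\delta^\circ_{ij}=a_j^\circ(Z_{ij})-\Delta_{ij}^\circ=\delta_{ij}-(\gamma_j-1)\sigma E_{ij}.$$
The fitted residual is $\gamma_j\sigma E_{ij}+\delta^\circ_{ij}$. The residual of the feasible pair from Step 1 is $\gamma_j\sigma E_{ij}$. Comparing objective values gives
$$\sum_\Omega(\delta_{ij}^\circ)^2\le2\sigma\big|\langle P_\Omega(E)\Gamma,\Delta^\circ\rangle\big|+2\sigma\sum_j\gamma_j\Big|\sum_{i:(i,j)\in\Omega}E_{ij}a_j^\circ(Z_{ij})\Big|+\frac1{np}. \tag{8}$$
By duality of the operator and nuclear norms, the first inner product is
$$\lesssim\sqrt{N+m}\cdot k\sqrt{np/d}\lesssim k(n+p).$$

In the second term, the noise is correlated with $Z_{ij}$. Write $E_{ij}=\sigma Z_{ij}+\eta_{ij}$. Then $\eta_{ij}$ is a centered normal with variance $1-\sigma^2$, independent of $Z_{ij}$. Within a column, these pairs are independent across rows. By Lemma 2, the contribution of $\eta$ to each column has expectation $\lesssim1$.

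For the remaining contribution, use the column notation of Step 1. Both $\hat\zeta$ and $\gamma_jz$ satisfy Definition 2(c), so their difference is orthogonal to $s$. Hence
$$\sum_{i:(i,j)\in\Omega}Z_{ij}a_j^\circ(Z_{ij})=\langle z,\hat\zeta-\gamma_jz\rangle=\langle z-s,\hat\zeta-\gamma_jz\rangle .$$
Both vectors in the last inner product have norm $\lesssim1$, by (5) and Definition 2(a).

Finally, $\sum_\Omega(\delta_{ij}-\delta_{ij}^\circ)^2\lesssim\sigma^2p$. With $\tau_0=\max(\sigma,1/d)$, inequality (8) therefore gives
$$\mathbb E\Big[1_{\mathcal E}\sum_\Omega\delta_{ij}^2\Big]\lesssim\tau_0\,k(n+p). \tag{9}$$

**Step 3: error on all entries.** Fix $\tau\ge\tau_0$. The function $f_\tau(x)=\min(x^2,\tau^2)$ is $2\tau$-Lipschitz. Let $\mathcal D$ be the set of matrices with entries
$$a_j(Z_{ij})1\{|Z_{ij}|\le Y\}-\Delta_{ij},$$
as $(a_1,\dots,a_p,\Delta)$ ranges over all choices satisfying (7). This set does not depend on $\Omega$. It contains zero, and on $\mathcal E$ it contains $\delta$.

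Let $R_{ij}$ indicate membership in $\Omega$, and let $\epsilon_{ij}$ be independent random signs. Symmetrization and the contraction inequality [14], applied conditionally on $Z$, give
$$\mathbb E\sup_{D\in\mathcal D}\sum_{i,j}(\rho-R_{ij})f_\tau(D_{ij})\le4\tau\,\mathbb E\sup_{D\in\mathcal D}\sum_{i,j}\epsilon_{ij}R_{ij}D_{ij}\lesssim\tau k(n+p).$$
The last step uses Lemma 2 in each column, and $\mathbb E\|(\epsilon_{ij}R_{ij})\|_{\rm op}\lesssim\sqrt{N+m}$. Adding (9) and dividing by $\rho np$, we obtain
$$\frac1{np}\,\mathbb E\Big[1_{\mathcal E}\sum_{i,j}\min(\delta_{ij}^2,\tau^2)\Big]\lesssim\frac{\tau k}{d}\qquad\text{for every }\tau\ge\tau_0. \tag{10}$$

**Step 4: percentile error.** Let $\hat r$ be the rank of $\hat X_{ij}$ in its column. Its fitted score is the one nearest to $\hat M_{ij}$. By (6), it differs from the fitted score of rank $r_j(Z_{ij})$ by at most $2|\sigma E_{ij}+\delta_{ij}|$. Definition 2(b) and Lemma 1(i) then give
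$$|G_j(\hat X_{ij})-G_j(X_{ij})|\lesssim\frac1N+\sigma+\min(|\delta_{ij}|,1).$$
Summing over the $O(\ell)$ values $\tau=2^l\tau_0\le1$, $l\ge0$, we have
$$\min(|\delta_{ij}|,1)\le\tau_0+2\sum_\tau f_\tau(\delta_{ij})/\tau .$$
Now (10) yields $\mathrm{PE}\lesssim\sigma+k/d$.

**Step 5: calibration.** We may assume $\sigma\ge1/d$, so that $\tau_0=\sigma$. By (6),
$$|\hat\sigma/\sigma-1|\le\Big|\Big(|\Omega|^{-1}\sum_\Omega E_{ij}^2\Big)^{1/2}-1\Big|+\sigma^{-1}\Big(|\Omega|^{-1}\sum_\Omega\delta_{ij}^2\Big)^{1/2}.$$
With (9), this gives $\mathbb E[1_{\mathcal E}(\hat\sigma/\sigma-1)^2]\lesssim k/(d\sigma)$. Also $\sup_t|\Phi(t/\hat\sigma)-\Phi(t/\sigma)|\le C|\hat\sigma/\sigma-1|$. So we may replace $\hat\sigma$ by $\sigma$.

Fix an entry. Write $z=h_j(x)$ and $y=(z-M_{ij})/\sigma$. We must compare the two nondecreasing functions of $z$ given by
$$\Phi(y)\qquad\text{and}\qquad\Phi\big(y+(a_j(z)-\Delta_{ij})/\sigma\big).$$
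Let $\mathcal I=\{z:\kappa(z)\le\sigma\ell^{-C_3}\}\subset[-Y,Y]$ for a large absolute $C_3$. Since $\mathbb E\kappa(Z_{ij})\lesssim1/N$, Markov's inequality gives $\Pr(Z_{ij}\notin\mathcal I)\lesssim1/(N\sigma)$. On that event we bound the loss by one.

Otherwise, $Z_{ij}$ lies in the interval $\mathcal J=\mathcal I\cap[M_{ij}-\sigma Y,M_{ij}+\sigma Y]$. For $z\in\mathcal J$, (7) gives
$$|a_j(z)-a_j(Z_{ij})|\lesssim\sqrt{\sigma\kappa(z)}+\sqrt{\sigma\kappa(Z_{ij})}.$$
So we can write $(a_j(z)-\Delta_{ij})/\sigma=\eta+\xi$, where
$$\eta^2\lesssim\frac{\kappa(z)}\sigma,\qquad \xi^2\lesssim\frac{\delta_{ij}^2}{\sigma^2}+\frac{\kappa(Z_{ij})}\sigma .$$
For large $C_3$ we have $|\eta|\le1/Y$. By Lemma 3(ii), the squared difference of the two functions on $\mathcal J$ is
$$\lesssim\min\Big(1,\frac{\delta_{ij}^2}{\sigma^2}\Big)+\frac{\kappa(Z_{ij})}\sigma+\frac{\Lambda_{ij}}{N\sigma}+(np)^{-5}. \tag{11}$$

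To the left of $\mathcal J$, monotonicity bounds the difference by its absolute value at the left endpoint plus $\Phi(y)$ at that endpoint. If the endpoint is $M_{ij}-\sigma Y$, then $\Phi(y)=\Phi(-Y)$. If it is the left endpoint of $\mathcal I$, then Lemma 3(i) gives $\Phi(y)^2\le\Phi(y)\lesssim\Lambda_{ij}/(N\sigma)$. The right side is symmetric. So (11) holds for every $z$.

Average over the entries and use (10) with $\tau=\sigma$. This gives $\mathcal R\lesssim k/(d\sigma)$. ∎

### A.5 Proof of Theorem 3

First take identity marginals and reveal $T$. Two conditionally independent copies of $\Phi(M_{ij}+\sigma E_{ij})$ differ by at least $c\sigma$ on average. By the triangle inequality, $\mathrm{PE}\ge c\sigma$.

Next, with $\psi$ as in A.3 and independent uniform bits, take
$$g_j(z)=z+\frac{c_0}N\sum_{b=0}^{\lfloor N\rfloor-1}\theta_{jb}\,\psi(Nz-b).$$
Reveal all of $Z$. With probability at least $c$, a missing $Z_{ij}$ lies in one of the intervals $[b/N,(b+1)/N]$, at a point where $\psi(NZ_{ij}-b)\ge1/2$. Given this, with probability at least $1-1/\sqrt{2\pi}$, no observed latent value of the column lies in the same interval.

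On that event, $\theta_{jb}$ is still uniform given all available information. So $X_{ij}$ takes two equally likely values that are at least $c_0/(2N)$ apart. Since $G_j'\ge c$ on $[-1,2]$, we have
$$|G_j(\hat X_{ij})-G_j(X_{ij})|\ge c\min(1,|\hat X_{ij}-X_{ij}|).$$
Thus the Bayes percentile error is at least $c/N$. The larger of the two bounds is at least $c(\sigma+1/N)$. ∎

### A.6 Proof of Theorem 4

Condition on $(i,j)\notin\Omega$, on $Z$, and on the sampling pattern outside column $j$. This fixes $\alpha$. Let $n_1$ and $n_2$ count the other entries of column $j$ below and above $X_{ij}$. Then
$$\hat G_j(X_{ij})=\frac{A_1}{A_1+A_2},$$
where $A_1$ and $A_2$ are independent binomials with sizes $n_1,n_2$ and success probability $\rho$.

By symmetry, assume $n_1\le n_2$. By Chebyshev's inequality, $A_2\ge N/8$ and $A_1+A_2\le2N$ except with probability $C/N$. In this range, raising $A_1$ by one raises the ratio by at least $c/N$. So for fixed $A_2$, at most $C\lambda N+1$ values of $A_1$ put the ratio within $\lambda$ of $\alpha$.

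Since $\rho\le1/2$, each value of $A_1$ has probability at most $C/\sqrt{1+\rho n_1}$. By exchangeability of the rows, the count of entries below $X_{ij}$ is uniform on $\{0,\dots,n-1\}$. Hence
$$\mathbb E\big(1+\rho\min(n_1,n_2)\big)^{-1/2}\le C/\sqrt N .$$
The probability in the theorem is therefore at most $C(\lambda N+1)/\sqrt N+C/N$, as claimed. ∎
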